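\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Convex singular control and optimal stopping of memory mean-field processes: a converse theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the monotone follower problem, the derivative of the value function is the value of an optimal stopping problem for the uncontrolled process. We ask how much memory and mean-field interaction this connection can tolerate. We consider smooth, convex, nondegenerate problems with one nondecreasing control, a finite horizon and a Brownian filtration. The unit price of control ranges over continuous adapted processes. A stopping representation in which the price enters only as the obstacle makes the marginal value monotone in the price, and we show that this monotonicity is very restrictive.
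\begin{itemize}
\item For path-dependent costs without mean-field terms, and with additive noise in the direction of the control, three properties are equivalent: monotonicity, the classical stopping formula, and the existence of a scalar state that summarises the past of the control.
\item With mean-field terms, monotonicity forces the second variation at the zero control to be a Markov kernel plus a specific operator of rank at most one. For quadratic costs this is also sufficient.
\item For two classes of scalar stochastic delay equations (linear with mean-field terms, and concave with positive feedback), the connection holds if and only if there is neither delay nor interaction.
\end{itemize}
\end{abstract}

\section{Introduction}

Fix a horizon $T$ and a probability space $(\Omega,\mathcal F,\PP)$ with a Brownian motion $B$. The controller's information is a Brownian filtration $\mathbb G=(\cG_t)_{t\in[0,T]}$. It contains the history of $B$, but it need not reveal everything on which the costs depend. Three topics meet in this paper.

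\begin{itemize}
\item \emph{Topic 1: Singular control with a variable price.}
\end{itemize}
A typical system, in the notation of Agram, Bachouch, \O ksendal and Proske \cite{ABOP}, is
\[
dX(t)=b(t,X(t),X_t,M(t),M_t)\,dt+\sigma\,dB(t)+d\xi(t),\qquad X(0^-)=x .
\]
Here $M(t)$ is the law of $X(t)$, $X_t$ and $M_t$ are memory segments, and the control $\xi$ is adapted and nondecreasing. Let $J(\xi)$ be the expected running and terminal cost, and let $k(t)$ be the price of one unit of control at time $t$. The value and the \emph{marginal value} are
\[
V=\inf_\xi\Big\{J(\xi)+\E\int_{[0,T]}k(t)\,d\xi(t)\Big\},\qquad v(k)=\frac{\partial V}{\partial x}.
\]

\begin{itemize}
\item \emph{Topic 2: Optimal stopping of the uncontrolled process.}
\end{itemize}
Suppose that the drift $b$, the running cost $f$ and the terminal cost $g$ depend only on the current scalar state. Under convexity assumptions one then has
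\begin{equation}\label{KS}
v(k)=\sup_\tau\E\Big[\int_0^{\tau\wedge T}\!\!D(t)f'(X^0(t))dt-D(\tau)k(\tau)\one_{\tau\le T}+D(T)g'(X^0(T))\one_{\tau=\infty}\Big],
\end{equation}
where $X^0$ is the uncontrolled state and $D(t)=\exp\int_0^tb'(X^0(u))du$. This connection goes back to Bather and Chernoff \cite{BC} and Karatzas and Shreve \cite{KS}. It was extended to random data and nonlinear dynamics in \cite{BK,BEK,BR,BoK}. It is useful because the right-hand side can be written down before the control problem has been solved.

Beyond one dimension, Federico, Ferrari, Riedel and R\"ockner \cite{FFRR} obtain a formula of this kind in a Hilbert space, when the direction of control is an eigenvector of the drift operator. Other results involve the unknown solution. In \cite{ABOP} the data of the stopping problem are evaluated along the optimal state. In \cite{DF,FFS} the running payoff contains another derivative of $V$. In \cite{ACF} the mean-field term is frozen and then determined by a fixed point. These works leave open whether such dependence on the solution can be avoided.

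\begin{problem}\label{prob}
For which systems is $v(k)$, for all prices $k$, the value of a stopping problem whose data, apart from the obstacle $-k$, do not depend on $k$?
\end{problem}

\begin{itemize}
\item \emph{Topic 3: Monotonicity in the price.}
\end{itemize}
Every such representation implies
\begin{equation}\label{mono}
k\le k'\quad\Longrightarrow\quad v(k)\ge v(k').
\end{equation}
This holds for any running reward, any nonnegative discount factor and any enlargement of the probability space. It also holds for stopping games and for reflected backward equations, advanced or mean-field, as long as they obey a comparison theorem in the obstacle. A failure of \eqref{mono} therefore excludes all of these at once.

We show that \eqref{mono} answers Problem \ref{prob} for the classes of Sections \ref{sec:mem}--\ref{sec:app}: either an explicit stopping formula holds, or \eqref{mono} fails. The main idea is to perturb the control on events of small probability that are revealed just after the first intervention. Under \eqref{mono}, these perturbations show that the first intervention must erase all influence of the initial state. The sufficiency statements are close to the classical results above. The contribution is the necessity, for which we know of no precedent.

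All results concern smooth convex costs, a finite horizon and one direction of control. It is essential that prices may be random; see Remark \ref{det}. The paper is arranged as follows.

\medskip\noindent Section \ref{sec:sp} introduces the spaces and the standing assumptions.

\medskip\noindent Section \ref{sec:nec} derives from \eqref{mono} a condition on the second variation of $J$ (Theorem \ref{nec}). Memory, mean-field terms and partial information are all allowed. In this generality we prove necessity only.

\medskip\noindent Section \ref{sec:mem} treats path-dependent costs without mean-field terms, when the noise $B$ enters additively together with the control. There \eqref{mono} is equivalent to the stopping formula and to the existence of a scalar state (Theorem \ref{main}).

\medskip\noindent Section \ref{sec:quad} gives a necessary and sufficient condition for quadratic costs with memory and mean-field terms.

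\medskip\noindent Section \ref{sec:app} shows that, in two classes of stochastic delay equations, any nonzero delay or interaction destroys the connection. It also shows that the eigenvector condition of \cite{FFRR} is necessary in a finite-horizon quadratic version of their model.

\section{Kernels and the marginal value}\label{sec:sp}

\subsection{Spaces}

The filtration $\mathbb G$ is the completed filtration of $B$ and of a family $B'$ of further independent Brownian motions, which is at most countable and may be empty. We write $\E_t=\E[\,\cdot\,|\cG_t]$. Integrals with no stated domain are over $[0,T]$.

\begin{itemize}
\item $\cA$ consists of the adapted c\`adl\`ag processes $\mu$ with $\mu(0^-)=0$ whose total variation $|\mu|$ on $[0,T]$ has all moments. We put $\|\mu\|_2=\E[|\mu|^2]^{1/2}$. We say that $\mu$ is \emph{carried by} a set if the measure $d\mu$ is.
\item $\Xi$ consists of the nondecreasing elements of $\cA$. These are the admissible controls.
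\item $e_t=\one_{[t,T]}$ is the unit push at time $t$. A \emph{simple} element of $\cA$ is a finite sum $\sum c_ie_{t_i}$, with distinct deterministic times $t_i$ and $c_i\in L^\infty(\cG_{t_i})$.
\item $\cS$ consists of the continuous adapted processes whose supremum norm has all moments. We put $\langle k,\mu\rangle=\E\int k\,d\mu$ for $k\in\cS$ and $\mu\in\cA$.
\item $\cT$ consists of the stopping times with values in $[0,T]\cup\{\infty\}$. All processes are set to $0$ at time $\infty$, and $e_\infty=0$. We define $\mu^{\tau-}\in\cA$ by $d\mu^{\tau-}=\one_{[0,\tau)}d\mu$.
\end{itemize}

Every $\mathbb G$-martingale is continuous. By Doob's inequality and approximation, so is $t\mapsto\E_t\Phi$ when $\Phi$ is an integrable random element of $C(Q)$, with $Q$ a compact metric space. We always use these jointly continuous versions. They may be evaluated at stopping times, and they give the optional projections.

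\begin{definition}
A \emph{kernel} is a random symmetric continuous function $K$ on $[0,T]^2$, with $K(t,t)>0$ for all $t$, whose supremum norm has all moments. We associate with it
\[
\kappa(s,t)=\E_{s\vee t}[K(s,t)],\qquad D(s)=\frac{\kappa(0,s)}{\kappa(s,s)},\qquad \cK_0\mu(t)=\E_t\Big[\int K(s,t)\,d\mu(s)\Big].
\]
The kernel is \emph{Markov} if, almost surely,
\begin{equation}\label{markov}
\kappa(0,t)=D(s)\kappa(s,t),\qquad 0\le s\le t\le T .
\end{equation}
It is \emph{regular} if it is positive semidefinite and $|K(s,t)|\le CK(t,t)$ for $s\le t$, with a deterministic constant $C$.
\end{definition}

The name comes from the classical criterion for the covariance of a Gauss--Markov process.

\begin{lemma}\label{pos}
If $K$ is Markov, then $D>0$ and $\kappa(s,t)=\kappa(t,t)D(t)/D(s)$ for $s\le t$.
\end{lemma}

\begin{proof}
The process $D$ is continuous and $D(0)=1$. Suppose that $t$ is its first zero. Then $\kappa(0,t)=0$, so \eqref{markov} gives $\kappa(s,t)=0$ for $s<t$. Letting $s\uparrow t$ contradicts $\kappa(t,t)>0$. The formula follows from $\kappa(0,t)=D(t)\kappa(t,t)$.
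\end{proof}

\subsection{The cost functional}

The following assumptions are in force throughout.
\begin{itemize}
\item[(H1)] $J:\cA\to\R$ is convex. For each $\xi\in\cA$ there is an adjoint process $Y^\xi\in\cS$ such that $\frac{d}{d\varepsilon}J(\xi+\varepsilon\mu)|_{\varepsilon=0}=\langle Y^\xi,\mu\rangle$ for all $\mu\in\cA$.
\item[(H2)] There are a kernel $K$, a process $L\in\cS$ and a linear map $\cN:\cA\to\cS$ with $\langle\cN\mu,\nu\rangle=\langle\cN\nu,\mu\rangle$ and $|\cN\mu(t)|\le L(t)\|\mu\|_2$. The operator $\cK=\cK_0+\cN$ satisfies
\[
|Y^\mu(t)-Y^0(t)-\cK\mu(t)|\le\varepsilon^2L(t)\quad\text{whenever }|\mu|\le\varepsilon\le1\text{ a.s.}
\]
\item[(H3)] The process $p=\cK e_0$ satisfies $p(0)>0$.
\end{itemize}
Thus $\cK$ is the second variation of $J$ at the zero control, and it is symmetric. Its part $\cK_0$ acts within each scenario, while $\cN$ acts through the law.

A change of the initial state by $z$ is a free push $ze_0$. We therefore put
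\[
V(z,k)=\inf_{\xi\in\Xi}\{J(ze_0+\xi)+\langle k,\xi\rangle\},\qquad k\in\cS .
\]
A price $k$ is \emph{solvable} if the infimum is attained for $z=0$. The first-order conditions below are standard; compare \cite{ABOP,BaR}.

\begin{lemma}\label{foc}
A control $\hat\xi\in\Xi$ is optimal for the price $k$ if and only if
\begin{equation}\label{kkt}
Y^{\hat\xi}+k\ge0\quad\text{and}\quad\int(Y^{\hat\xi}+k)\,d\hat\xi=0\quad\text{a.s.}
\end{equation}
In that case $v(k):=\partial_zV(0,k)$ exists and equals $Y^{\hat\xi}(0)$.
\end{lemma}

\begin{proof}
By convexity, optimality means that $\langle Y^{\hat\xi}+k,\xi-\hat\xi\rangle\ge0$ for all $\xi\in\Xi$. This follows from \eqref{kkt}. Conversely, the choices $\xi=\hat\xi+\one_Ae_t$ with $A\in\cG_t$, and $\xi=0$, give \eqref{kkt}. Convexity also gives $V(z,k)\ge V(0,k)+zY^{\hat\xi}(0)$. Using $\hat\xi$ from the initial state $z$ gives the opposite inequality up to $o(z)$.
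\end{proof}

\begin{definition}
The problem is \emph{monotone} if \eqref{mono} holds for all solvable prices $k,k'\in\cS$.
\end{definition}

\section{A necessary condition for a stopping representation}\label{sec:nec}

In this section the problem is assumed to be monotone. We first obtain a domination principle, and then sweep the push $e_0$ onto a stopping time. Domination and sweeping (balayage) are borrowed from potential theory \cite{BF}, and a related positivity condition occurs in linear complementarity \cite{PC}. The new step is Proposition \ref{erase}, which uses the filtration.

\begin{lemma}\label{dom}
Let $\xi,\xi'\in\Xi$ satisfy $Y^{\xi'}\le Y^\xi$ $d\xi'$-a.e., almost surely. Then $Y^{\xi'}(0)\le Y^\xi(0)$.
\end{lemma}

\begin{proof}
Put $k=-Y^\xi$ and $k'=\max(-Y^\xi,-Y^{\xi'})$. By \eqref{kkt}, $\xi$ is optimal for $k$ and $\xi'$ is optimal for $k'$. Since $k\le k'$, the claim is \eqref{mono}.
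\end{proof}

To linearise this we localise. Fix $n\ge1$. Let $\rho_n\in\cT$ be the first time $t$ at which
\[
L(t)+\E_t[\sup|K|]\ge n\qquad\text{or}\qquad\min_{(t-1/n)^+\le s\le t}\kappa(s,t)\le1/n ,
\]
and put $\Omega_t=\{t<\rho_n\}$. By continuity, $\rho_n=\infty$ for all large $n$, almost surely. A simple $\mu=\sum c_ie_{t_i}$ is called \emph{local} if each $c_i$ vanishes outside $\Omega_{t_i}$. For local $\mu$ we have, on $\Omega_t$,
\begin{equation}\label{bounds}
|p(t)|\le n,\qquad|\cN\mu(t)|\le n\|\mu\|_2,\qquad|\cK\mu(t)|\le n\E_t|\mu|+n\|\mu\|_2 .
\end{equation}
The last bound uses $\cK_0\mu(t)=\E_t[\sum c_i\kappa(t_i,t)]$.

\begin{lemma}\label{lin}
Let $\mu=\sum c_ie_{t_i}$ be local. Suppose that, for some constant $\eta>0$, we have $\cK\mu(t_i)\le-\eta$ on $\{c_i>0\}$ for every $i$. Then $\langle p,\mu\rangle\le0$.
\end{lemma}

\begin{proof}
Take $\xi'=\varepsilon\sum c_i^+e_{t_i}$ and $\xi=\varepsilon\sum c_i^-e_{t_i}$. By (H2),
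\[
Y^{\xi'}-Y^\xi=\varepsilon\cK\mu+O(\varepsilon^2)L,
\]
and $L\le n$ at the atoms of $\xi'$. Hence Lemma \ref{dom} applies for small $\varepsilon$. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives $\cK\mu(0)\le0$. By symmetry, $\cK\mu(0)=\langle p,\mu\rangle$.
\end{proof}

Call $\tau\in\cT$ \emph{rare} if it is positive, takes finitely many values, satisfies $\tau<\rho_n$ on $\{\tau\le T\}$, and has $\pi:=\PP(\tau\le T)\le1/(4n^4)$. On the bounded $\cG_\tau$-measurable variables $c$ that vanish on $\{\tau=\infty\}$, consider the map
\begin{equation}\label{map}
c\longmapsto\cK(ce_\tau)(\tau)=\kappa(\tau,\tau)c+\cN(ce_\tau)(\tau).
\end{equation}
Here $\kappa(\tau,\tau)\ge1/n$, while the last term is bounded by $n\sqrt\pi\|c\|_\infty\le\|c\|_\infty/(2n)$. So the map is invertible, and its inverse has norm at most $2n$. Let $c_\tau$ be the preimage of $p(\tau)$, and put
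\[
\nu_\tau=c_\tau e_\tau,\qquad\hat D(t)=p(t)/\kappa(t,t).
\]
Then \eqref{bounds} and \eqref{map} give
\begin{equation}\label{ctau}
|c_\tau|\le2n^2,\qquad\|\nu_\tau\|_2\le2n^2\sqrt\pi,\qquad|c_\tau-\hat D(\tau)|\le2n^4\sqrt\pi .
\end{equation}

For $s<t$, the quantiles of $B(t)-B(s)$ divide $\Omega$ into $N$ events of probability $1/N$. They belong to $\cG_t$ and are independent of $\cG_s$. We call them the \emph{$N$-partition over $(s,t]$}.

By construction $\cK\nu_\tau$ agrees with $p$ at time $\tau$. Monotonicity forces the agreement to persist.

\begin{proposition}\label{erase}
If $\tau$ is rare, then $p(t)=\cK\nu_\tau(t)$ on $\{\tau\le t\}\cap\Omega_t$, for every $t\in[0,T]$.
\end{proposition}

\begin{proof}
Put $r=p-\cK\nu_\tau$, so that $r(\tau)=0$. Given a local $\mu$ and $\eta>0$, use \eqref{map} to choose $c$ so that $\hat\mu=\mu+ce_\tau$ satisfies $\cK\hat\mu(\tau)=-\eta$ on $\{\tau\le T\}$. Then $\hat\mu$ is local, and
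\begin{equation}\label{corr}
\|c\|_\infty\le2n(\eta+\|\cK\mu(\tau)\|_\infty),\qquad
\langle p,\hat\mu\rangle=\langle r,\hat\mu\rangle+\langle\cK\hat\mu,\nu_\tau\rangle=\langle r,\mu\rangle-\eta\E[c_\tau].
\end{equation}
Consequently, if Lemma \ref{lin} applies to $\hat\mu$ for all small $\eta$, then $\langle r,\mu\rangle\le0$. Fix a value $s<T$ of $\tau$ and let $S=\{\tau=s\}$.

\emph{Step 1: $r$ is nonnegative.} Let $t>s$ and $\mu=-\one_Ae_t$, where $A=S\cap\Omega_t\cap\{r(t)<0\}$. Positive atoms of $\hat\mu$ can occur only at $\tau$, so Lemma \ref{lin} applies. Hence $\E[r(t)\one_A]\ge0$, which means that $r(t)\ge0$ on $S\cap\Omega_t$.

\emph{Step 2: $r$ cannot grow from zero.} Let $s<t<u\le T$ with $u-t\le1/n$, and let $A_1,\dots,A_N$ be the $N$-partition over $(s,t]$. Put $\alpha=n(n+2)$ and
\[
\mu=\one_{S\cap A_i}\big(\one_{\Omega_u}e_u-\alpha\one_{\Omega_t}e_t\big).
\]
We have $\E[\,|\mu|\mid\cG_\tau]\le(1+\alpha)/N$ and $\|\mu\|_2\le(1+\alpha)N^{-1/2}$. By \eqref{bounds} and \eqref{corr}, $\|c\|_\infty=O(\eta+N^{-1/2})$, with a constant depending only on $n$. Apart from time $\tau$, the only positive atom of $\hat\mu$ is at time $u$, on the event $S\cap A_i\cap\Omega_u$. On that event
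\[
\cK\hat\mu(u)=\kappa(u,u)-\alpha\kappa(t,u)+O(\eta+N^{-1/2})\le-2+O(\eta+N^{-1/2}).
\]
So Lemma \ref{lin} applies when $N$ is large and $\eta$ is small, and $\langle r,\mu\rangle\le0$. Summing over $i$, we get
\[
\phi(u)\le\alpha\phi(t),\qquad\text{where }\phi(t)=\E[r(t)\one_{S\cap\Omega_t}]\ge0 .
\]
Since $r\in\cS$ and $r(s)=0$ on $S$, we have $\phi(t)\to0$ as $t\downarrow s$. Thus $\phi=0$ on $(s,(s+1/n)\wedge T]$, and by iteration on $(s,T]$. Together with Step 1 this proves the claim.
\end{proof}

\begin{theorem}[Necessary condition]\label{nec}
Assume {\rm(H1)--(H3)}. If the problem is monotone, then
\begin{itemize}
\item[(a)] the kernel $K$ is Markov, and $p>0$;
\item[(b)] there is a constant $\gamma$ such that $\cN\mu=\gamma\langle p,\mu\rangle\,p$ for all $\mu\in\cA$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $0<s\le t$, and let $A_1,\dots,A_N$ be the $N$-partition over $(0,s]$. Let $\tau$ equal $s$ on $A_i\cap\Omega_s$ and $\infty$ elsewhere. This time is rare for large $N$. By Proposition \ref{erase} and \eqref{ctau}, on $A_i\cap\Omega_t$ we have
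\[
p(t)=c_\tau\kappa(s,t)+\cN\nu_\tau(t)=\hat D(s)\kappa(s,t)+O(N^{-1/2}),
\]
uniformly in $i$. Let $N\to\infty$ and then $n\to\infty$. By continuity,
\begin{equation}\label{pk}
p(t)=\hat D(s)\kappa(s,t),\qquad0\le s\le t\le T .
\end{equation}
For $s=0$ this reads $p=\hat D(0)\kappa(0,\cdot)$, where $\hat D(0)>0$ by (H3). Hence $\hat D=\hat D(0)D$, and \eqref{pk} becomes \eqref{markov}. Lemma \ref{pos} gives $\hat D>0$ and $p>0$.

(b) Fix $n$ again. We first show that
\begin{equation}\label{ratio}
\cN\nu(t)/p(t)=\cN\nu(0)/p(0)\quad\text{on }\Omega_t,\text{ for every }t,
\end{equation}
when $\nu=\nu_\tau$ and $\tau$ equals $s>0$ on $A$ and $\infty$ elsewhere. Here $A\in\cG_s$, $A\subset\Omega_s$ and $\PP(A)\le1/(8n^4)$.

Let $0<s'<s$, and let $A_1',\dots,A_N'$ be the $N$-partition over $(0,s']$, with $N\ge8n^4$. Let $\tau'$ equal $s'$ on $A'=A_i'\cap\Omega_{s'}$ and $\tau$ elsewhere. It is rare. For $t\ge s'$, Proposition \ref{erase} and \eqref{pk} give
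\begin{equation}\label{ratio2}
\frac{\cN\nu_{\tau'}(t)}{p(t)}=1-\frac{c_{\tau'}}{\hat D(s')}=\frac{\cN\nu_{\tau'}(s')}{p(s')}\quad\text{on }A_i'\cap\Omega_t .
\end{equation}
Put $d=\|\nu_{\tau'}-\nu_\tau\|_2$. On $A\setminus A'$ the defining equations of $c_\tau$ and $c_{\tau'}$ give
\[
\kappa(s,s)(c_{\tau'}-c_\tau)=-\cN(\nu_{\tau'}-\nu_\tau)(s),
\]
so $|c_{\tau'}-c_\tau|\le n^2d$ there. On $A'$ we have $|\nu_{\tau'}-\nu_\tau|\le4n^2$, and elsewhere the difference vanishes. Therefore $d\le d/2+4n^2N^{-1/2}$. So $d\to0$ as $N\to\infty$, uniformly in $i$, and the equality of the outer terms in \eqref{ratio2} passes to $\nu_\tau$ on all of $\Omega_t$. Letting $s'\downarrow0$ gives \eqref{ratio}.

Now let $A\in\cG_s$ be any subset of $\Omega_s$. Split it by the $N$-partition over $(0,s]$ and add up the corresponding $\nu_\tau$. By \eqref{ctau} the sum converges uniformly to $\hat D(s)\one_Ae_s$, which therefore satisfies \eqref{ratio}. Since $0<\hat D(s)\le n^2$ on $\Omega_s$, linearity and $L^2$-continuity extend \eqref{ratio} to $c\one_{\Omega_s}e_s$ for every $c\in L^\infty(\cG_s)$. Letting $n\to\infty$, we find that $\cN\nu=\cN\nu(0)\,p/p(0)$ for all simple $\nu$ carried by $(0,T]$.

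By the proof of (a), $\cN e_0=p-\kappa(0,\cdot)=\gamma p(0)\,p$ for some constant $\gamma$. Symmetry gives $\cN\nu(0)=\gamma p(0)\langle p,\nu\rangle$, so (b) holds for all simple $\nu$. For general $\mu$ and simple $\nu$ we then have $\langle\cN\mu,\nu\rangle=\langle\cN\nu,\mu\rangle=\gamma\langle p,\mu\rangle\langle p,\nu\rangle$. This proves (b).
\end{proof}

\begin{remark}\label{det}
The theorem is false when the filtration is trivial. Take $J(\xi)=\frac12\iint K\,d\xi\,d\xi$ with $K(s,t)=e^{-|s-t|}+e^{-2|s-t|}$, which is not Markov. The reciprocal of its Fourier transform is $\frac16(2+y^2+\frac{y^2}{2+y^2})$, so $K$ is the potential density of a killed symmetric L\'evy process. If $\xi,\xi'$ are optimal for deterministic prices $k\le k'$, then \eqref{kkt} gives $Y^{\xi'}\le Y^\xi$ on the support of $d\xi'$. The classical domination principle \cite{BF} extends this inequality to all times, so \eqref{mono} holds.
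\end{remark}

\section{Singular control and optimal stopping with memory}\label{sec:mem}

\subsection{Problem statement}

Let $H=L^3(0,T)\times\R$, and identify a c\`adl\`ag path $w$ with $(w,w(T))\in H$. The map $t\mapsto e_t$ is continuous into $H$, and $\mu=\int e_t\,d\mu(t)$. We take $\Omega$ to be the product of the Wiener space of $B$ and a probability space $\Omega'$ that carries $B'$. We assume the following.
\begin{itemize}
\item[(A1)] $J(\xi)=\E[j(\sigma B+\xi)]$, where $\sigma\ne0$ is a constant and $j:\Omega'\times H\to\R$ is measurable.
\item[(A2)] $j$ is convex and twice Fr\'echet differentiable on $H$. There are $m\ge0$ and a variable $\Gamma$ with all moments such that $|j(0)|+\|j'(0)\|+\|j''(0)\|\le\Gamma$ and
\[
\|j''(w)-j''(\tilde w)\|\le\Gamma(1+\|w\|+\|\tilde w\|)^m\|w-\tilde w\| .
\]
\item[(A3)] $j''(w)(e_t,e_t)>0$ and $|j''(w)(e_s,e_t)|\le Cj''(w)(e_t,e_t)$ for all $w$ and $s\le t$, with a deterministic constant $C$.
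\end{itemize}
No state equation is prescribed. The cost may depend nonlinearly on the whole input $\sigma B+\xi$, and on further noise, observed or not.

For $\xi\in\cA$ put $K^\xi(s,t)=j''(\sigma B+\xi)(e_s,e_t)$. This is a regular kernel, and we denote the associated objects by $\kappa^\xi$, $D^\xi$ and $\cK_0^\xi$. Taylor's formula shows that (H1)--(H3) hold with
\[
Y^\xi(t)=\E_t[j'(\sigma B+\xi)e_t],\qquad K=K^0,\qquad\cN=0,
\]
and with $L(t)$ a constant multiple of $\E_t[\Gamma(1+\|B\|)^m]$.

\subsection{Two auxiliary results}

The first result holds for any kernel and does not use (A1)--(A3).

\begin{lemma}\label{ineq}
Let $K$ be a regular Markov kernel, $\tau\in\cT$ and $\mu\in\cA$. If $\mu^{\tau-}\in\Xi$, then
\[
\cK_0\mu(0)\ge\E[D(\tau)\cK_0\mu(\tau)].
\]
Equality holds if $\mu^{\tau-}=0$.
\end{lemma}

\begin{proof}
We have $0<D\le C$. By optional projection on $[\tau,T]$, and conditioning on $\cG_\tau$ on $[0,\tau)$, the difference of the two sides is
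\[
\E\int\big(\kappa(0,s)-D(\tau)\kappa(s,\tau)\big)d\mu(s).
\]
The integrand vanishes for $s\ge\tau$, by \eqref{markov}. For $s<\tau$ we have $\kappa(0,s)=D(s)\kappa(s,s)$, and if also $\tau\le T$ then $D(\tau)=D(s)\kappa(s,\tau)/\kappa(\tau,\tau)$.

Let $\bar K=\E[K|\cG_{\tau\wedge T}]$. When integrated against $D(s)\one_{s<\tau}d\mu(s)\,d\PP$, both $\kappa(s,s)$ and $\bar K(s,s)$ can be replaced by $K(s,s)$. The difference therefore equals
\[
\E\int_{[0,\tau)}D(s)\Big(\bar K(s,s)-\one_{\tau\le T}\frac{\bar K(s,\tau)^2}{\bar K(\tau,\tau)}\Big)d\mu(s).
\]
The bracket is nonnegative because $\bar K$ is positive semidefinite.
\end{proof}

Theorem \ref{nec} concerns only the zero control. Because the noise can imitate the control, its conclusion spreads to all controls.

\begin{proposition}\label{spread}
Assume {\rm(A1)--(A3)}, and let $K^0$ be Markov. Then $K^\xi$ is Markov for every $\xi\in\cA$. Moreover, if $\tau\in\cT$ and $\xi^{\tau-}=\zeta^{\tau-}$, then $D^\xi=D^\zeta$ on $[0,\tau\wedge T]$.
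\end{proposition}

\begin{proof}
Fix $0<s<T$.

\emph{Step 1.} We claim that, for $t\ge s$ and every $\zeta\in\cA$ carried by $[0,t]$,
\begin{equation}\label{star}
\kappa^\zeta(0,t)\,\kappa^{\zeta^{s-}}(s,s)=\kappa^{\zeta^{s-}}(0,s)\,\kappa^\zeta(s,t).
\end{equation}
By continuity we may assume $t>s$. Let $h$ be a deterministic Lipschitz path with $h(0)=0$ that is constant on $[t,T]$. By the Cameron--Martin theorem, the shift $B\mapsto B+h/\sigma$ preserves null sets. Conditioning on $\cG_u$ freezes $B$ on $[0,u]$ and integrates out its later increments. So the shift turns $\kappa^0(r,u)$ into $\kappa^{h(\cdot\wedge u)}(r,u)$ for $r\le u$. Applied to \eqref{markov}, it gives \eqref{star} with $h$ and $h(\cdot\wedge s)$ in place of $\zeta$ and $\zeta^{s-}$.

For deterministic $\zeta$, choose such paths with $h_l\to\zeta$ in $L^3$, $h_l(s)=\zeta(s^-)$ and $h_l(t)=\zeta(t)$. Then $h_l\to\zeta$ and $h_l(\cdot\wedge s)\to\zeta^{s-}$ in $H$, and (A2) gives \eqref{star}. If $\zeta$ is simple and takes finitely many values $h$, the claim follows by restricting to the events $\{\zeta=h\}\in\cG_t$ and $\{\zeta^{s-}=h^{s-}\}\in\cG_s$.

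For general $\zeta$, approximate $\zeta^{s-}$ and $\zeta-\zeta^{s-}$ separately by such simple processes, carried by $[0,s)$ and $[s,t]$ respectively. To do this, move the mass forward to the next point of a fine grid, drop the mass between $s$ and the last grid point before $s$, and discretise the coefficients. The approximations converge in $L^q(\Omega;H)$ for every finite $q$, which proves \eqref{star}.

\emph{Step 2.} Fix $\xi\in\cA$ and put $\Delta=D^{\xi^{s-}}(s)$, which is bounded by (A3). For $\eta\in\cA$ carried by $[s,T]$, define
\[
F(\eta)=\E[j'(\sigma B+\xi^{s-}+\eta)(e_0-\Delta e_s)].
\]
Let $t\ge s$ and $c\in L^\infty(\cG_t)$. The derivative of $F$ at $\eta$ in the direction $ce_t$ is
\begin{equation}\label{dF}
\E\big[c\,(\kappa^\zeta(0,t)-\Delta\kappa^\zeta(s,t))\big],\qquad\zeta=\xi^{s-}+\eta .
\end{equation}
By \eqref{star} it vanishes whenever $\eta$ is carried by $[s,t]$. Adding the atoms of a simple $\eta$ in chronological order, we get $F(\eta)=F(0)$. By approximation, $F$ is constant. Hence \eqref{dF} vanishes for \emph{all} $\eta$, and in particular for $\eta=\xi-\xi^{s-}$. This gives $\kappa^\xi(0,t)=\Delta\kappa^\xi(s,t)$ for $t\ge s$. Taking $t=s$ shows that $D^\xi(s)=\Delta=D^{\xi^{s-}}(s)$.

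By continuity, $K^\xi$ is Markov. If $\xi^{\tau-}=\zeta^{\tau-}$, then $\xi^{s-}=\zeta^{s-}$ on $\{s\le\tau\}\in\cG_s$, so $D^\xi(s)=D^\zeta(s)$ on that event. Using rational $s$, continuity and $D^\xi(0)=D^\zeta(0)=1$, we obtain the last assertion.
\end{proof}

\subsection{The equivalence theorem}

\begin{theorem}[Singular control and optimal stopping]\label{main}
Under {\rm(A1)--(A3)} the following are equivalent.
\begin{itemize}
\item[(i)] The problem is monotone.
\item[(ii)] The process $D=D^0$ is positive, and for every solvable price $k$,
\begin{equation}\label{formula}
v(k)=Y^0(0)+\sup_{\tau\in\cT}\E\big[-D(\tau)\big(k(\tau)+Y^0(\tau)\big)\big].
\end{equation}
If $\hat\xi$ is an optimal control, then $\hat\tau=\inf\{t:\hat\xi(t)>0\}$ attains the supremum.
\item[(iii)] For every $t\in[0,T]$ and $\xi\in\cA$ there is a $\cG_t$-measurable variable $Z$, with all moments, such that
\[
J(\xi^{t-}+\eta)-J(Ze_t+\eta)
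\]
has the same value for all $\eta\in\cA$ carried by $[t,T]$.
\item[(iv)] The kernel $K^0$ is Markov.
\end{itemize}
\end{theorem}

Condition (iii) says that any history of interventions is equivalent, up to a sunk cost, to a single push $Z$ at the present time. Thus $Z$ is a scalar state to which the control is added. The passage to committed capacity in the time-to-build model of \cite{AFPV} is a reduction of this kind.

\begin{proof}
The implication (ii)$\Rightarrow$(i) is immediate, and (i)$\Rightarrow$(iv) is Theorem \ref{nec}.

\emph{(iv)$\Rightarrow$(iii).} Let $\xi\in\cA$ and $\tau\in\cT$. We postpone to time $\tau$ everything that $\xi$ does before $\tau$. For $\lambda\in[0,1]$ put
\[
z(\lambda)=\one_{\tau\le T}\int_{[0,\tau)}\frac{\kappa^{\lambda\xi^{\tau-}}(s,\tau)}{\kappa^{\lambda\xi^{\tau-}}(\tau,\tau)}\,d\xi(s),\qquad
\zeta_\lambda=\xi-(1-\lambda)\xi^{\tau-}+\Big(\int_\lambda^1z(l)\,dl\Big)e_\tau .
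\]
The variable $z(\lambda)$ is $\cG_\tau$-measurable, continuous in $\lambda$ and bounded by $C|\xi|$, and it depends on $\xi$ only through $\xi^{\tau-}$. We have $\zeta_1=\xi$, $\zeta_\lambda^{\tau-}=\lambda\xi^{\tau-}$ and $\dot\zeta_\lambda=\xi^{\tau-}-z(\lambda)e_\tau$. The chain rule gives
\begin{equation}\label{chain}
Y^\xi-Y^{\zeta_0}=\int_0^1\cK_0^{\zeta_\lambda}\dot\zeta_\lambda\,d\lambda .
\end{equation}
Write $D_\lambda=D^{\zeta_\lambda}$. By Proposition \ref{spread} and Lemma \ref{pos}, $z(\lambda)=D_\lambda(\tau)\int_{[0,\tau)}D_\lambda^{-1}d\xi$. Hence, on $\{\tau\le t\}$,
\begin{equation}\label{zero}
\cK_0^{\zeta_\lambda}\dot\zeta_\lambda(t)=\kappa^{\zeta_\lambda}(0,t)\Big(\int_{[0,\tau)}\frac{d\xi(s)}{D_\lambda(s)}-\frac{z(\lambda)}{D_\lambda(\tau)}\Big)=0 .
\end{equation}
It follows that
\begin{equation}\label{same}
Y^\xi=Y^{\zeta_0}\quad\text{on }[\tau,T].
\end{equation}
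Take $\tau=t$ and $Z=\int_0^1z(l)dl$, and apply \eqref{same} to $\xi^{t-}+\eta$. Then $\zeta_0=Ze_t+\eta$. So all directional derivatives in $\eta$ of the difference in (iii) vanish, and that difference is constant.

\emph{(iv)$\Rightarrow$(ii).} Lemma \ref{pos} gives $D>0$. Let $\xi\in\Xi$ and $\tau\in\cT$, and keep the notation above. By \eqref{zero} and Lemma \ref{ineq}, $\cK_0^{\zeta_\lambda}\dot\zeta_\lambda(0)\ge0$. Thus \eqref{chain} gives $Y^\xi(0)\ge Y^{\zeta_0}(0)$.

Next, $\lambda\zeta_0$ vanishes before $\tau$, so $D^{\lambda\zeta_0}(\tau)=D(\tau)$ by Proposition \ref{spread}. We apply the equality case of Lemma \ref{ineq} under the integral in $Y^{\zeta_0}-Y^0=\int_0^1\cK_0^{\lambda\zeta_0}\zeta_0\,d\lambda$ and obtain
\[
Y^{\zeta_0}(0)-Y^0(0)=\E[D(\tau)(Y^{\zeta_0}(\tau)-Y^0(\tau))].
\]
With \eqref{same} this yields
\[
Y^\xi(0)-Y^0(0)\ge\E[D(\tau)(Y^\xi(\tau)-Y^0(\tau))],
\]
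with equality if $\xi^{\tau-}=0$, since then $\zeta_0=\xi$.

Now let $\xi=\hat\xi$ be optimal for $k$. By Lemma \ref{foc}, $Y^{\hat\xi}(0)=v(k)$ and $Y^{\hat\xi}\ge-k$. This gives the inequality $\ge$ in \eqref{formula}. We have $\hat\xi^{\hat\tau-}=0$. When $\hat\tau$ is finite it lies in the support of $d\hat\xi$, so $Y^{\hat\xi}(\hat\tau)=-k(\hat\tau)$ by \eqref{kkt} and continuity. Hence equality holds at $\hat\tau$.

\emph{(iii)$\Rightarrow$(iv).} Apply (iii) at a time $s>0$ to $\xi=\varepsilon e_0$ with $\varepsilon>0$, and call the resulting variable $Z_\varepsilon$. Differentiating at $\eta=0$ gives $Y^{\varepsilon e_0}=Y^{Z_\varepsilon e_s}$ on $[s,T]$. By (A3), the function $z\mapsto j'(\sigma B+ze_s)e_s$ is strictly increasing, and $j'(\sigma B+\varepsilon e_0)e_s$ lies between its values at $z=\pm C\varepsilon$. Conditioning on $\cG_s$, we get $|Z_\varepsilon|\le C\varepsilon$. Now (H2) gives, for small $\varepsilon$,
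\[
|\kappa^0(0,t)-\varepsilon^{-1}Z_\varepsilon\kappa^0(s,t)|\le(1+C^2)\varepsilon L(t),\qquad t\ge s .
\]
The case $t=s$ shows that $Z_\varepsilon/\varepsilon\to D(s)$, and the general case then gives \eqref{markov}.
\end{proof}

\section{Quadratic costs with memory and mean-field terms}\label{sec:quad}

We now drop (A1)--(A3), so the noise may enter in any way. For quadratic costs the condition of Theorem \ref{nec} is exact.

\begin{theorem}[The quadratic case]\label{quad}
Assume {\rm(H1)--(H3)}, with $K$ regular and $Y^\xi=Y^0+\cK\xi$ for all $\xi\in\cA$. The problem is monotone if and only if conditions {\rm(a)} and {\rm(b)} of Theorem \ref{nec} hold. In that case, for every solvable price $k$,
\begin{equation}\label{frac}
v(k)=Y^0(0)+\sup_{\tau\in\cT}\frac{\E[-D(\tau)(k(\tau)+Y^0(\tau))]}{1-\gamma p(0)+\gamma\E[D(\tau)p(\tau)]},
\end{equation}
and the denominators are positive.
\end{theorem}

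\begin{proof}
Necessity is Theorem \ref{nec}. Assume (a) and (b), and put $\theta=1-\gamma p(0)$. Then $\cK_0e_0=p-\cN e_0=\theta p$, so $\theta=\kappa(0,0)/p(0)>0$. Lemma \ref{ineq} with $\mu=e_0$ gives $0\le\E[D(\tau)p(\tau)]\le p(0)$. The denominator therefore lies between $\theta$ and $1$.

Let $\hat\xi$ be optimal, and put $y=\langle p,\hat\xi\rangle=v(k)-Y^0(0)$. Then
\[
\cK_0\hat\xi(0)=\theta y,\qquad\cK_0\hat\xi=Y^{\hat\xi}-Y^0-\gamma yp .
\]
Lemma \ref{ineq} and \eqref{kkt} give
\[
\theta y\ge\E[-D(\tau)(k(\tau)+Y^0(\tau))]-\gamma y\,\E[D(\tau)p(\tau)],
\]
with equality at the first intervention time of $\hat\xi$. This is \eqref{frac}, whose right-hand side is nonincreasing in $k$.
\end{proof}

For $\gamma=0$, formula \eqref{frac} reduces to \eqref{formula}. The case $\gamma\ne0$ does occur: add $\frac12\langle\kappa(0,\cdot),\xi\rangle^2$ to a quadratic cost with a regular Markov kernel and $\cN=0$.

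\section{Application to memory mean-field SDEs}\label{sec:app}

\subsection{Scalar equations with delay and interaction}

Let $0<\delta<T$ and $\sigma\ne0$. Fix $X(0^-)=x$ and a bounded continuous deterministic history on $[-\delta,0)$. Consider
\begin{align}
dX(t)&=\Big[b(X(t))+\int_{(0,\delta]}\beta(X(t-r))\,a(dr)+\int_{[0,\delta]}\E[X(t-r)]\,\bar a(dr)\Big]dt\nonumber\\
&\quad+\sigma\,dB(t)+d\xi(t),\label{sde}\\
J(\xi)&=\E\Big[\int_0^Tf(X(t))dt+g(X(T))\Big]+\frac12\int_0^T\E\tilde\E[q(X(t)-\tilde X(t))]\,dt,\label{cost}
\end{align}
where $\tilde X$ is an independent copy of $X$, and $a,\bar a$ are finite signed measures. The functions $b,\beta,f,g,q$ are $C^3$ with bounded second and third derivatives. The derivatives $b',\beta'$ are bounded, and $\beta'>0$. We treat two cases.
\begin{itemize}
\item[(L)] $b$ and $\beta$ are affine, $\inf f''>0$, $\inf g''>0$, and $q$ is even and convex.
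\item[(C)] $b$ and $\beta$ are concave, $a\ge0$, $\bar a=0$, $q=0$, $f',g'<0$ and $f'',g''>0$.
\end{itemize}
Case (L) includes variance penalties. Case (C) describes a valuable stock with concave growth and delayed recruitment.

\begin{theorem}\label{delay}
In case {\rm(L)} or {\rm(C)}, the problem \eqref{sde}--\eqref{cost} is monotone if and only if
\[
a=0,\qquad\bar a=0\qquad\text{and}\qquad q\text{ is constant}.
\]
If these conditions hold, then \eqref{KS} holds for every solvable price. Otherwise there are solvable prices $k\le k'$ with $v(k)<v(k')$. In case {\rm(C)} these prices can be taken positive.
\end{theorem}

\begin{proof}
\emph{Step 1: the assumptions when $\bar a=0$ and $q$ is constant.} For an input $w\in H$ write $X=w+U$, where $U\in C[0,T]$ is $x$ plus the integrated drift. By H\"older's inequality, composition with $b$ or $\beta$ is a $C^2$ map from $L^3$ to $L^1$, with bounded first and second derivatives and a Lipschitz second derivative. By the implicit function theorem and Gronwall's lemma, $w\mapsto U$ has the same properties. This gives (A1) and the bounds in (A2), with $m=1$.

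Let $G(\cdot,s)$ be the response of $X$ to $e_s$. It vanishes before $s$, equals $1$ at $s$, and for $u>s$ it solves
\begin{equation}\label{G}
\partial_uG(u,s)=b'(X(u))G(u,s)+\int_{(0,\delta]}\beta'(X(u-r))G(u-r,s)\,a(dr).
\end{equation}
Put $y(s)=\int_s^Tf'(X(u))G(u,s)du+g'(X(T))G(T,s)$ for $s\le T$, and $y(s)=0$ for $s>T$. Then $y(s)=j'(w)e_s$. A second differentiation and variation of constants give
\begin{align}
K(s,t)&=\int_0^T\Theta(u)G(u,s)G(u,t)\,du+g''(X(T))G(T,s)G(T,t),\label{Kform}\\
\Theta(u)&=f''(X(u))+b''(X(u))y(u)+\beta''(X(u))\int_{(0,\delta]}y(u+r)\,a(dr).\nonumber
\end{align}
The same formula holds for arbitrary directions in $H$, with their responses in place of $G$.

In case (C), $G(u,s)$ lies between two positive constants for $s\le u$, and $y<0$ on $[0,T]$. So $\Theta>0$, and convexity and (A3) follow from \eqref{Kform}. In case (L), $\Theta=f''(X)$ and $G$ is deterministic. Then $j$ is convex, $K$ is bounded, and $K(t,t)$ is bounded below by a positive constant, which gives (A3).

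\emph{Step 2: the assumptions in the general case} (L). Let $\hat G$ solve \eqref{G} with the extra term $\int_{[0,\delta]}\hat G(u-r,s)\bar a(dr)$, and put $R=\hat G-G$. These functions depend only on $u-s$, and $R(s,s)=0$. The response of $X$ to $\mu\in\cA$ is $h^\mu+\ell^\mu$, where
\[
h^\mu(u)=\int G(u,s)\,d\mu(s),\qquad\ell^\mu(u)=\E\int R(u,s)\,d\mu(s).
\]
So $J$ is convex and satisfies (H1). From now on $X$ is the uncontrolled state. Put
\[
Q(h_1,h_2)=\E\Big[\int_0^Tf''(X)h_1h_2\,du+g''(X(T))h_1(T)h_2(T)\Big].
\]
Differentiating \eqref{cost} twice, we find that $K$ is given by \eqref{Kform} with $\Theta=f''(X)+\tilde\E[q''(X-\tilde X)]>0$, and that
\begin{equation}\label{Nform}
\langle\cN\mu,\nu\rangle=Q(h^\mu+\ell^\mu,h^\nu+\ell^\nu)-Q(h^\mu,h^\nu)-\int_0^T\E\tilde\E[q''(X-\tilde X)\,\tilde h^\mu h^\nu]\,du .
\end{equation}
In every term of the process $\cN\mu$, the perturbation $\mu$ occurs under an unconditional expectation, with bounded coefficients. Hence $|\cN\mu(t)|$ is at most a constant times $\E|\mu|$. Since the third derivatives are bounded, (H2) holds with a constant $L$. Finally, $p(0)\ge Q(\hat G(\cdot,0),\hat G(\cdot,0))>0$.

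\emph{Step 3: monotonicity excludes delay.} Suppose that the problem is monotone, so that $K$ is Markov by Theorem \ref{nec}. Fix $s\in(0,T)$ and put
\[
h(u)=\big(G(u,0)-D(s)G(u,s)\big)\one_{u\ge s},\quad
\psi_s(u)=\int_{(0,\delta]}\beta'(X(u-r))G(u-r,0)\one_{u-r<s}\,a(dr).
\]
On $(s,T]$, $h$ solves \eqref{G} with the source term $\psi_s$. Therefore $h(u)=\int G(u,t)\,d\mu(t)$, where $\mu\in\cA$ has the atom $h(s)$ at $s$ and the density $\psi_s$ on $(s,T]$. By \eqref{markov}, optional projection and \eqref{Kform},
\[
0=\E\int\big(K(0,t)-D(s)K(s,t)\big)d\mu(t)=\E\Big[\int_s^T\Theta h^2\,du+g''(X(T))h(T)^2\Big].
\]
So $h=0$. It follows that $G(s,0)=D(s)$, and that $\psi_s=0$ a.e.\ on $(s,T)$.

Almost surely this holds for all rational $s$, and by continuity $G(\cdot,0)=D>0$ on $[0,T]$. Choose $u\in(\delta,T)$ such that $\psi_s(u)=0$ for all rational $s\in(0,u)$. The signed measure $\beta'(X(u-r))G(u-r,0)\,a(dr)$ then gives zero mass to all the intervals $(u-s,u]$, so it vanishes. Its density with respect to $a$ is positive, and hence $a=0$.

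\emph{Step 4: monotonicity excludes interaction.} This concerns case (L). Since $\ell^{e_T}=0$ and $h^{e_T}=\one_{\{T\}}$, formula \eqref{Nform} and Theorem \ref{nec}(b) give
\[
\E[g''(X(T))]\,R(T,s)=\langle\cN e_s,e_T\rangle=\gamma\,\E[p(s)]\,\E[p(T)].
\]
For $s=T$ the left side is zero. As $p>0$, we get $\gamma=0$. Hence $\cN=0$ and $R=0$.

Write $G_0=G(\cdot,0)$. Subtracting the equations for $\hat G$ and $G$ gives, for a.e.\ $u\in[0,T]$,
\[
0=\int_{[0,u]}G_0(u-r)\,\bar a(dr)=\bar a([0,u])+\int_0^uG_0'(u-r)\,\bar a([0,r])\,dr .
\]
By Gronwall's lemma and $\delta<T$, we get $\bar a=0$. Taking $\mu=\nu=e_0$ in \eqref{Nform} now gives
\[
\int_0^TG_0(u)^2\,\E\tilde\E[q''(X(u)-\tilde X(u))]\,du=0 .
\]
For $u>0$ the variable $X(u)-\tilde X(u)$ is a nondegenerate Gaussian. So $q''=0$, and the even function $q$ is constant.

Monotonicity was used only through the prices constructed in Lemma \ref{dom}. In case (C) we have $Y^\xi<0$ for all $\xi$, so those prices are positive.

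\emph{Step 5: the converse.} Suppose that $a=\bar a=0$ and $q$ is constant. Then $G(u,s)=\exp\int_s^ub'(X(r))dr$ for $u\ge s$, so $K(0,t)=G(s,0)K(s,t)$ for $s\le t$. Thus $K$ is Markov with $D=G(\cdot,0)$, and Theorem \ref{main} applies. On $\{\tau\le T\}$,
\[
D(\tau)Y^0(\tau)=\E\Big[\int_\tau^TD(u)f'(X(u))du+D(T)g'(X(T))\,\Big|\,\cG_\tau\Big],
\]
so \eqref{formula} is \eqref{KS}.
\end{proof}

\subsection{The eigenvector condition}

Let $A$ be a self-adjoint operator on a separable Hilbert space, with spectrum in $(-\infty,-c]$ for some $c>0$. Let $\Sigma$ be a Hilbert--Schmidt operator, $W$ the cylindrical Brownian motion $(B,B')$, and $\mathbf n\ne0$ a vector. For a deterministic initial state consider the mild solution of
\[
dX(t)=AX(t)dt+\Sigma\,dW(t)+\mathbf n\,d\xi(t),\qquad J(\xi)=\frac12\E\Big[\int_0^T|X(t)|^2dt+|X(T)|^2\Big].
\]
This is a finite-horizon quadratic version of the model in \cite{FFRR}, and $v(k)$ is the derivative of the value in the direction $\mathbf n$.

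\begin{theorem}
This problem is monotone if and only if $\mathbf n$ is an eigenvector of $A$. In that case \eqref{formula} holds for every solvable price.
\end{theorem}

\begin{proof}
Let $\varrho$ be the spectral measure of $\mathbf n$. The cost is quadratic, with $\cN=0$ and, for $s\le t$,
\[
K(s,t)=\int_{\R}\Big[\frac{e^{\lambda(t-s)}}{2|\lambda|}+\Big(1-\frac1{2|\lambda|}\Big)e^{\lambda(2T-s-t)}\Big]\varrho(d\lambda).
\]
This kernel is deterministic, continuous and positive semidefinite, and its diagonal is positive. So it is regular, and $p=K(0,\cdot)>0$. By Theorem \ref{quad} it remains to decide when $K$ is Markov.

Fix $s\in(0,T)$. The difference $K(0,t)-D(s)K(s,t)$ is the same integral with $\varrho$ replaced by $(e^{\lambda s}-D(s))\varrho$. As a function of $t\in(s,T)$, it is an absolutely convergent two-sided Laplace transform. The first term in the bracket supplies the negative exponents, and the second supplies the positive ones. By uniqueness of the transform, the difference vanishes if and only if $e^{\lambda s}=D(s)$ for $\varrho$-a.e.\ $\lambda$. This forces $\varrho$ to be a point mass, that is, $\mathbf n$ to be an eigenvector. Conversely, if $A\mathbf n=\lambda\mathbf n$, then $K(0,t)=e^{\lambda s}K(s,t)$ for all $s\le t$, so $K$ is Markov.
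\end{proof}

\begin{thebibliography}{99}

\bibitem{ABOP} N. Agram, A. Bachouch, B. \O ksendal and F. Proske. Singular control and optimal stopping of memory mean-field processes. arXiv:1802.05527 (2018).

\bibitem{AFPV} R. A\"id, S. Federico, H. Pham and B. Villeneuve. Explicit investment rules with time-to-build and uncertainty. \emph{J. Econom. Dynam. Control} 51 (2015), 240--256.

\bibitem{ACF} A. Amato, F. Cannerozzi and G. Ferrari. On mean-field singular stochastic control problems. arXiv:2607.26808 (2026).

\bibitem{BK} F. M. Baldursson and I. Karatzas. Irreversible investment and industry equilibrium. \emph{Finance Stoch.} 1 (1997), 69--89.

\bibitem{BEK} P. Bank and N. El Karoui. A stochastic representation theorem with applications to optimization and obstacle problems. \emph{Ann. Probab.} 32 (2004), 1030--1067.

\bibitem{BaR} P. Bank and F. Riedel. Optimal consumption choice with intertemporal substitution. \emph{Ann. Appl. Probab.} 11 (2001), 750--788.

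\bibitem{BC} J. A. Bather and H. Chernoff. Sequential decisions in the control of a spaceship. \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.} 3 (1967), 181--207.

\bibitem{BR} F. E. Benth and K. Reikvam. A connection between singular stochastic control and optimal stopping. \emph{Appl. Math. Optim.} 49 (2004), 27--41.

\bibitem{BF} C. Berg and G. Forst. \emph{Potential Theory on Locally Compact Abelian Groups}. Springer, 1975.

\bibitem{BoK} F. Boetius and M. Kohlmann. Connections between optimal stopping and singular stochastic control. \emph{Stochastic Process. Appl.} 77 (1998), 253--281.

\bibitem{DF} J. Dianetti and G. Ferrari. Multidimensional singular control and related Skorokhod problem: sufficient conditions for the characterization of optimal controls. arXiv:2103.08487 (2021).

\bibitem{FFRR} S. Federico, G. Ferrari, F. Riedel and M. R\"ockner. Variational inequalities and smooth-fit principle for singular stochastic control problems in Hilbert spaces. arXiv:2406.07242 (2024).

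\bibitem{FFS} S. Federico, G. Ferrari and P. Schuhmann. A singular stochastic control problem with interconnected dynamics. arXiv:1909.12045 (2019).

\bibitem{KS} I. Karatzas and S. E. Shreve. Connections between optimal stopping and singular stochastic control I. Monotone follower problems. \emph{SIAM J. Control Optim.} 22 (1984), 856--877.

\bibitem{PC} J.-S. Pang and R. Chandrasekaran. Linear complementarity problems solvable by a polynomially bounded pivoting algorithm. \emph{Math. Programming Stud.} 25 (1985), 13--27.

\end{thebibliography}

\end{document}
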